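# How Many Observations Are Needed to Select Features Near the Principal Subspace?

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

Unsupervised feature selection often seeks $k$ features whose span is close to the leading principal components. We determine how many observations this takes when the target is the principal subspace of the population. The data are $m$ Gaussian observations of $n$ features, and $k$ is fixed. The covariance $\Sigma$ has a bounded spectrum with a gap at a known location, and $\operatorname{tr}\Sigma^2\le R$, where $R\to\infty$ and $R\le n\le R^{O(1)}$.

We first show that a greedy algorithm built on sample principal components can fail completely when $1\ll m\ll R$. We then give an algorithm that scores every $k$-subset without computing principal components, and we prove a matching lower bound for all algorithms. The minimax excess in squared chordal distance falls in a staircase, with steps at
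$$m_d=(R^d\log R)^{1/(d+1)}.$$
For $m_d\ll m\ll m_{d+1}$, its limit is $2k$ times the error of the best degree-$d$ polynomial approximation to the spectral cutoff. If the $k$ leading eigenvalues equal $1$ and the rest are at most $\rho<1$, the limit is $k/T_d(\rho^{-1/2})^2$, where $T_d$ is the Chebyshev polynomial.

The excess therefore tends to zero exactly when $m\ge R^{1-o(1)}$. If some $k$ features nearly span a $k$-dimensional principal subspace, the threshold for finding such a set is only $\sqrt{R\log R}$.

## 2 Background

Lewis, Lin and Aucoin [1] judge a set of features by the chordal distance from its span to the principal subspace. They propose a greedy selection algorithm, motivated by data with many features and few observations, and they leave a statistical guarantee as an open problem. We study this problem for independent observations and ask for the best guarantee that any algorithm can have. This section describes the distance, the statistical problem, earlier work, and the classical tools we need.

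### 2.1 Notation

The data matrix is $X=ZA\in\mathbb R^{m\times n}$. The matrix $A$ has columns $a_1,\dots,a_n$, and the rows of $Z$ are independent standard Gaussian vectors. The covariance of the features is $\Sigma=A^TA$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. The matrix $\Gamma=AA^T$ has the same nonzero eigenvalues.

Our upper bounds also hold for *sub-Gaussian data*. This means that the rows $z$ of $Z$ are independent, centered and isotropic, with $\mathbb Ee^{\langle u,z\rangle}\le e^{L^2\|u\|^2/2}$ for a fixed $L$.

The letter $S$ denotes a set of $k$ features, and $P_S$ is the orthogonal projection onto $\operatorname{span}\{a_j:j\in S\}$. We write $a\ll b$ for $a/b\to0$. Constants $C$ may depend on fixed parameters, but never on $m$, $n$ or $R$. All limits are taken as
$$R\to\infty,\qquad R\le n\le R^{O(1)}.\tag{1}$$

### 2.2 Grassmannian and PCA Background

Since $\langle a_i,a_j\rangle=\Sigma_{ij}$, angles between the $a_j$ are angles between the features as random variables. In this geometry the principal components are the eigenvectors of $\Gamma$.

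Fix $0<\rho<1\le\kappa$ and suppose that the spectrum lies in
$$\Omega_{\rho,\kappa}=[0,\rho]\cup[1,\kappa].$$
The principal subspace $U$ is spanned by the eigenvectors with eigenvalue at least $1$. Put
$$D^2(S)=k-\operatorname{tr}(P_SP_U).$$
If the selected features are linearly independent and $\dim U\ge k$, this is the squared chordal distance $\sum_{i\le k}\sin^2\theta_i$ of [1, 2]. Otherwise each missing dimension counts as a right angle.

### 2.3 Feature Selection as a Statistical Problem

For a function $f$ on the spectrum, define
$$\operatorname{val}_f(S)=\operatorname{tr}(P_Sf(\Gamma)).$$
This depends on $A$ only through $\Sigma$. Two choices are standard.

- For the cutoff $\chi=\mathbf 1_{[1,\infty)}$, we have $\operatorname{val}_\chi=k-D^2$. Up to normalization, this is the generalized coefficient of determination used by Cadima and Jolliffe [3].
- For $f(x)=x$, we have $\operatorname{val}_f(S)=\sum_j\|P_Sa_j\|^2$. This is the explained variance maximized in column subset selection.

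Let $\mathcal C(\Omega)$ be the set of $n\times n$ covariances with spectrum in $\Omega$ and $\operatorname{tr}\Sigma^2\le R$. Let $\mathcal C_k\subset\mathcal C(\Omega_{\rho,\kappa})$ consist of those with $\dim U=k$. The minimax regret over a class $\mathcal C$ is
$$\operatorname{Reg}_f(\mathcal C)=\inf_{\hat S}\sup_{\Sigma\in\mathcal C}\mathbb E\Big[\max_S\operatorname{val}_f(S)-\operatorname{val}_f(\hat S)\Big].$$
The infimum is over all randomized rules that see $X$ and know the class. For $f=\chi$, the bracket equals $D^2(\hat S)-\min_SD^2(S)$.

### 2.4 Earlier Work

Leverage sampling [4], volume sampling [5] and the principal-angle bounds of [1, 6] compare selected columns with the singular vectors of the matrix in hand. Sood and Hastie [7] treat column subset selection as estimation and prove high-dimensional consistency under a generative model for it.

Sample principal components lose track of the population components when observations are scarce [8]. Sparse loadings offer one remedy [9], but we assume no sparsity. Functionals of eigenvectors have been estimated when the effective rank is $o(m)$ [10], and when $m$ is proportional to $n$ [11].

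The closest work is by Kong and Valiant [12, 13]. They combine unbiased moment estimators with polynomial approximation to estimate a spectrum, or the variance explained by a regression, from $o(n)$ observations. They also prove lower bounds for the regression problem. Our algorithm adapts their idea, and the exponents $d/(d+1)$ already occur in their variance bounds. Lower bounds based on measures with matching moments go back to [14, 15].

Our contribution is the exact minimax value for feature selection, with matching thresholds at every degree, including the logarithm. The main step is Theorem 4.4. It turns each matched moment into one more derivative falling on a Wishart density, which we control by iterating the Stein–Haff identity [16].

### 2.5 Polynomial Approximation Background

Let $f$ be continuous on an infinite compact set $\Omega\subset\mathbb R$, and put
$$E_d(f)=\min_{\deg p\le d}\ \max_{x\in\Omega}|f(x)-p(x)|.$$
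The next two statements are classical consequences of the alternation theorem [17].

**Theorem 2.1** *If $E_d(f)>0$, there are probability measures $\nu,\nu'$ on $\Omega$, with disjoint finite supports and equal moments of orders $0,\dots,d$, such that $\int f\,d\nu'-\int f\,d\nu=2E_d(f)$.*

Proof: For the best polynomial $p$, the error $f-p$ alternates between $\pm E_d(f)$ at points $x_0<\dots<x_{d+1}$. The weights $c_i=\prod_{j\ne i}(x_i-x_j)^{-1}$ alternate in sign and annihilate all polynomials of degree at most $d$. Rescale them so that $\sum|c_i|=2$ and their signs agree with those of $f-p$. Take $\nu'$ and $\nu$ to be their positive and negative parts. ∎

**Theorem 2.2** *Let $\gamma_d=T_d(\rho^{-1/2})^{-2}$ and $q_d(x)=\gamma_dT_d(\sqrt{x/\rho})^2$. Then $q_d$ is a polynomial of degree $d$, with $0\le q_d\le\gamma_d$ on $[0,\rho]$ and $q_d\ge1$ on $[1,\infty)$. On $\Omega_{\rho,1}$ we have $2E_d(\chi)=\gamma_d$.*

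Proof: The polynomial $T_d^2$ is even, is at most $1$ on $[0,1]$, and is nondecreasing beyond $1$. This gives the claims about $q_d$. The function $\chi-q_d+\gamma_d/2$ is bounded by $\gamma_d/2$ in absolute value on $\Omega_{\rho,1}$. It attains this bound with alternating signs at $d+1$ points of $[0,\rho]$ and at $1$. ∎

### 2.6 Concentration Background

Let $Z$ have $h$ sub-Gaussian rows, and put $H=Z^TZ/h$. For fixed vectors $u,w$ and $1\le t\le h$, each of the following holds with probability at least $1-2e^{-t}$:
$$|u^T(H-I)w|\le C\sqrt{t/h}\,\|u\|\|w\|,\qquad \|Z\Gamma\|\le C\big(\|\Gamma\|_F+\sqrt h\,\|\Gamma\|\big).\tag{2}$$
These are Bernstein's inequality [18] and the matrix deviation inequality [19].

Let $V\sim\mathcal W_m(N)$ be the Wishart matrix formed from an $m\times N$ standard Gaussian matrix, with $N\ge m+4$. With probability at least $1-2e^{-t^2/2}$, all eigenvalues of $V^{1/2}$ lie within $\sqrt m+t$ of $\sqrt N$ [18]. Also, by [20, Proposition 10.4],
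$$\mathbb P\Big(\|V^{-1}\|^{1/2}\ge \frac{e\sqrt N}{N-m+1}\,t\Big)\le t^{-(N-m+1)}\qquad(t\ge1).\tag{3}$$
With $N'=N-m-1$, the density of $V$ is proportional to $\det(V)^{N'/2}e^{-\operatorname{tr}V/2}$.

## 3 A New Algorithm

### 3.1 Motivation

A principal component can draw its variance from many features that are each barely correlated with it, while a few other features lie very close to it. The following construction describes this situation. We use it again for the lower bound.

Fix $0<\eta\le\min(\rho,1/2)$. Take a diagonal matrix $\Lambda\succeq0$ of size $s=O(\sqrt R)$ with $\|\Lambda\|\le\kappa$, and orthonormal vectors $y_1,\dots,y_c\in\mathbb R^s$. Put
$$N=n-c-s,\qquad \beta=\eta\sqrt{R/n}.$$
Let $\tau>0$ be smaller than $\beta$ and than every positive entry of $\Lambda$. Let $\Lambda_\tau$ be $\Lambda$ with its zero diagonal entries replaced by $\tau$, and set $\Gamma=\Lambda_\tau\oplus\beta I_N$.

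There are $c$ *visible* features, given by $a_j=\tau y_j$. The other $s+N$ features are *diffuse*. They are the columns of
$$\Big(\Gamma-\tau^2\sum_jy_jy_j^T\Big)^{1/2}O,$$
where $O$ is a uniformly random orthogonal matrix. Then $AA^T=\Gamma$. For large $R$ we have $\operatorname{tr}\Gamma^2\le R$ and $\beta^2N\ge\eta^2R/2$.

Let $G$ consist of the first $s$ columns of $Z$. The visible columns of $X$ form the matrix $\tau Y$, where $Y=(Gy_1,\dots,Gy_c)$. Moreover $XX^T$ equals
$$W_\tau=G\Lambda_\tau G^T+\beta V,$$
with $V\sim\mathcal W_m(N)$ independent of $G$.

**Theorem 3.1** *Let $m\ll R$.*

*(a) With probability tending to one over $O$, uniformly in $\tau$, the vectors $a_j/\|a_j\|$ have pairwise inner products $o(1)$, and the diffuse ones have projections of length $o(1)$ onto $\mathbb R^s$.*

*(b) The conditional law of $X$ given $(Y,W_\tau)$, averaged over $O$, does not depend on the $y_j$.*

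*(c) As $\tau\to0$ with everything else fixed, the law of $(Y,W_\tau)$ converges in total variation to that of $(Y,W_0)$.*

Proof: With probability tending to one, all entries of $O$ are $O(\sqrt{\log n/n})$. Each column of $O$ then has squared length $O(s\log n/n)$ in $\mathbb R^s$. A diffuse vector $a_j/\sqrt\beta$ differs from its column of $O$ only in $\mathbb R^s$, by a vector of squared length
$$O\big(s\log n/(\beta n)\big)=O(\log n/\sqrt n).$$
This gives (a).

The diffuse block of $X$ is invariant under right rotations, jointly with $Y$. Given $(Y,W_\tau)$, it is therefore distributed as $(W_\tau-\tau^2YY^T)^{1/2}$ times a uniform matrix with orthonormal rows. This gives (b).

Given $G$, the law of $W_\tau$ is a translate of a fixed density. Continuity of translation in $L^1$ and dominated convergence give (c). ∎

Let $\hat U$ be the span of the top $k$ left singular vectors of $X$. As described in the text of [1], the Subspace algorithm normalizes the columns. It then repeatedly selects the column with the longest projection onto what remains of $\hat U$, and removes the direction of that projection. It is restarted from each of the $q$ columns closest to $\hat U$.

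**Theorem 3.2** *Fix $k$ and $q$, and let $1\ll m\ll R$. There are covariances in $\mathcal C_k$ with $\min_SD^2(S)=0$ for which the Subspace algorithm has $D^2(\hat S)\to k$ in probability.*

Proof: Take $c=s=\lfloor\sqrt R\rfloor$ and $y_j=e_j$. Let $\Lambda$ have $k$ ones followed by zeros. The first $k$ features span $U$. Fix an $O$ satisfying Theorem 3.1(a), so that any set avoiding these $k$ features has $D^2=k-o(1)$.

We will find an event, determined by $(Y,W_\tau)$, on which the algorithm avoids them. By Theorem 3.1(c), it suffices to compute its probability at $\tau=0$ and then choose $\tau$ small.

Write $W_0=G_1G_1^T+\beta V$, where $G_1$ holds the first $k$ columns of $G$. Let $(w_a,\hat u_a)$ be the eigenpairs of $W_0$ in decreasing order, and put $g_a=G_1^T\hat u_a$. Since $w_1\le\beta N'+O_P(m+\sqrt{Rm})$, the event
$$w_1\le\beta N'(1+\beta/2)\tag{4}$$
has probability tending to one.

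Condition on $W_0$ and on all $g_b$ with $b\ne a$. The Wishart density shows that $g_a$ has density proportional to $e^{-\psi}$ on an ellipsoid, where
$$\psi(g)=\frac{1-1/\beta}{2}\|g\|^2-\frac{N'}2\log\Big(1-\frac{g^TB^{-1}g}{w_a}\Big),\qquad B=I-\sum_{b\ne a}\frac{g_bg_b^T}{w_b}.$$
Here $0\prec B\preceq I$. On the event (4),
$$\langle g,\nabla\psi(g)\rangle\ge(1-1/\beta+N'/w_a)\|g\|^2\ge\|g\|^2/2.$$
The density vanishes on the boundary, so integration by parts gives $\mathbb E\langle g_a,\nabla\psi(g_a)\rangle=k$. Thus $\|g_a\|^2$ has conditional mean at most $2k$. Each of the first $k$ normalized columns therefore has a projection of length $O_P(m^{-1/2})$ onto $\hat U$.

The other $s-k$ visible columns are independent of $W_0$. Their normalized projections onto $\hat U$, multiplied by $\sqrt m$, are independent and converge in law to $N(0,I_k)$. Fix any $M$. A finite net of the unit sphere of $\hat U$ shows that, with probability tending to one, every unit vector of $\hat U$ has inner product at least $M/\sqrt m$ with at least $k+q$ of these normalized columns. As $M$ is arbitrary, with probability tending to one none of the first $k$ features is selected in any run. ∎

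Corollary 4.1.3 below shows that the same data suffice to make $D^2(\hat S)\to0$ as soon as $m\gg\sqrt{R\log R}$.

### 3.2 Filtered Subspace Algorithm

The new algorithm replaces $P_U=\chi(\Gamma)$ by a polynomial in $\Gamma$. It estimates each power using independent blocks of observations.

---

**Algorithm 1** Filtered Subspace Selection

**Require:** $X\in\mathbb R^{m\times n}$, $k$, and a polynomial $p(x)=\sum_{l=0}^dp_lx^l$

1. Form disjoint blocks $X_0,\dots,X_d$ of $h=\lfloor m/(d+1)\rfloor$ rows each.
2. Set $\hat\Sigma_i=X_i^TX_i/h$ for $i=0,\dots,d$.
3. Set $F=\sum_{l=0}^dp_l\,\hat\Sigma_0\hat\Sigma_1\cdots\hat\Sigma_l$.
4. For each $S$, set $\operatorname{score}(S)=\operatorname{tr}\big([(\hat\Sigma_0)_{SS}]^+F_{SS}\big)$.
5. **Return** a set $\hat S$ of largest score.

---

Here $+$ denotes the pseudoinverse. Independence gives $\mathbb EF=A^Tp(\Gamma)A$, so the score is an estimate of $\operatorname{val}_p(S)$. For fixed $k$ and $d$, the cost is $O(m^2n+mn^2+n^k)$ operations.

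## 4 Filtered Subspace Error

Recall that $m_d=(R^d\log R)^{1/(d+1)}$.

**Theorem 4.1** *Fix $k\ge1$, $d\ge0$, and a compact set $\Omega$ with $[0,\rho]\subset\Omega\subset[0,\kappa]$. Let $f\ge0$ be continuous on $\Omega$ with $f(0)=0$. Assume (1).*

*(i) If $m\gg m_d$, then Algorithm 1, run with the best degree-$d$ approximation to $f$, has expected regret at most $2kE_d(f)+o(1)$ uniformly on $\mathcal C(\Omega)$. This also holds for sub-Gaussian data.*

*(ii) If $m\ll m_{d+1}$, then $\operatorname{Reg}_f(\mathcal C(\Omega))\ge2kE_d(f)-o(1)$.*

*In particular,*
$$m_d\ll m\ll m_{d+1}\quad\Longrightarrow\quad\operatorname{Reg}_f(\mathcal C(\Omega))\to2kE_d(f).$$

For $f=\chi$, this gives the exact answer when the number of principal components above the cutoff is unspecified. The first corollary fixes that number at $k$, as in [1].

**Corollary 4.1.1** *Assume (1) and $m_d\ll m\ll m_{d+1}$. Then*
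$$k\gamma_d-o(1)\le\operatorname{Reg}_\chi(\mathcal C_k)\le2kE_d(\chi)+o(1),$$
*where $E_d$ is taken on $\Omega_{\rho,\kappa}$. If $\kappa=1$ or $k=1$, then*
$$\operatorname{Reg}_\chi(\mathcal C_k)\to\frac{k}{T_d(\rho^{-1/2})^2}.$$

**Corollary 4.1.2** *In the setting of Theorem 4.1, suppose $f$ is not a polynomial on $\Omega$. Then $\operatorname{Reg}_f(\mathcal C(\Omega))\to0$ if and only if $m\ge R^{1-o(1)}$. The same criterion holds for $\operatorname{Reg}_\chi(\mathcal C_k)$.*

*For column subset selection, with $f(x)=x$ and $\Omega=[0,1]$, the regret tends to $k$ if $m\ll\sqrt{R\log R}$ and to $0$ if $m\gg\sqrt{R\log R}$.*

The last corollary gives a version of the algorithm that needs no knowledge of the spectrum. Write
$$\epsilon_d=\sqrt{\frac{\log n}{m}}\Big(1+\frac Rm\Big)^{d/2}.$$

**Corollary 4.1.3** *(a) Let the data be sub-Gaussian with $\lambda_k>\lambda_{k+1}$. Take $U$ to be the top $k$ eigenspace and $R=\operatorname{tr}\Sigma^2/\lambda_1^2$. If $d\ge1$ and $m\ge C\log n$, then with probability at least $1-C/n$, Algorithm 1 with $p(x)=x^d$ satisfies*
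$$D^2(\hat S)\le\frac{\lambda_1^d}{\lambda_k^d-\lambda_{k+1}^d}\Big(\min_SD^2(S)+C\epsilon_d\Big).$$
*In particular, on $\mathcal C_k$ under (1), if $\min_SD^2(S)\to0$ and $m\gg\sqrt{R\log R}$, then $p(x)=x$ gives $D^2(\hat S)\to0$ in probability.*

*(b) Assume (1) and $m\ll\sqrt{R\log R}$. For every $\delta>0$ and every rule, there are covariances in $\mathcal C_k$ with $\min_SD^2(S)\le\delta$ and $\mathbb ED^2(\hat S)\ge k-o(1)$.*

The proofs of the corollaries use Theorems 4.2 and 4.3, which are stated in Section 4.1.

#### 4.0.1 Proof of Corollary 4.1.1

The general upper bound is Theorem 4.1(i). It equals $k\gamma_d+o(1)$ when $\kappa=1$, by Theorem 2.2.

When $k=1$, run the algorithm with $q_d$. Every $S$ satisfies
$$0\le\operatorname{val}_{q_d}(S)-q_d(\lambda_1)\operatorname{val}_\chi(S)\le\gamma_d,$$
and $q_d(\lambda_1)\ge1$. Theorem 4.2 then bounds the expected regret by $\gamma_d+o(1)$.

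For the lower bound, apply Theorem 2.1 to $\chi$ on $\Omega_{\rho,1}$. The supports are disjoint, so $\nu(\{1\})=0$ and $\nu'(\{1\})=\gamma_d$. The covariances of Theorem 4.3 then lie in $\mathcal C_k$ and force regret at least $k(1-\eta^2)\gamma_d-o(1)$. Let $\eta\to0$. ∎

#### 4.0.2 Proof of Corollary 4.1.2

If $m\ge R^{1-o(1)}$, then $m\gg m_d$ for every fixed $d$, and $E_d(f)\to0$ by the Weierstrass theorem. Otherwise $m\le R^\alpha$ along a subsequence for some $\alpha<1$. Along it $m\ll m_{d+1}$ for some $d$, and $E_d(f)>0$.

For $\mathcal C_k$, use the lower bound $k\gamma_d$, whose proof required only $m\ll m_{d+1}$. For $f(x)=x$ on $[0,1]$, we have $E_0(f)=1/2$ and $E_1(f)=0$, and the regret never exceeds $k$. ∎

#### 4.0.3 Proof of Corollary 4.1.3

The output is unchanged when $X$ is multiplied by a scalar, so assume $\lambda_1=1$. Let $u_i$ be the eigenvectors of $\Gamma$, and put $\pi_i=\|P_Su_i\|^2$. Since $\sum_i\pi_i\le k$,
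$$D^2(S)=\sum_{i\le k}(1-\pi_i)\ge\sum_{i>k}\pi_i.$$
It follows that
$$(\lambda_k^d-\lambda_{k+1}^d)D^2(S)\le\sum_{i\le k}\lambda_i^d-\operatorname{val}_p(S)\le\lambda_1^dD^2(S).$$
By Theorem 4.2, $\hat S$ maximizes $\operatorname{val}_p$ to within $C\epsilon_d$. This proves (a).

For (b), apply Theorem 4.3 with $d=0$, $f=\chi$ and $k\eta^2\le\delta$. Take $\nu$ and $\nu'$ to be the point masses at $0$ and $1$. ∎

### 4.1 Proof of Theorem 4.1

The proof rests on four statements, proved below. The first gives the upper bound.

**Theorem 4.2** *Fix $k$ and a polynomial $p$ of degree at most $d$. Let the data be sub-Gaussian, with $\|\Sigma\|\le\kappa$, $\operatorname{tr}\Sigma^2\le R$, $n\ge2$ and $m\ge C\log n$. With probability at least $1-C/n$,*
$$\max_S|\operatorname{score}(S)-\operatorname{val}_p(S)|\le C\epsilon_d.$$

The second hides $k$ good features among decoys.

**Theorem 4.3** *In the setting of Theorem 4.1, let $m\ll m_{d+1}$ and fix $0<\eta\le\min(\rho,1/2)$. Let $\nu,\nu'$ be finitely supported probability measures on $\Omega$ with equal moments of orders $0,\dots,d$. There are a random $\Sigma\in\mathcal C(\Omega)$ and a random $k$-set $J$ with the following properties.*

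1. *$\operatorname{val}_f(J)\ge k(1-\eta^2)\int f\,d\nu'$.*
2. *With probability tending to one, every $S$ disjoint from $J$ has*
$$\operatorname{val}_f(S)\le k(1-\eta^2)\int f\,d\nu+k\max_{[0,\eta]}f+o(1).$$
3. *$\mathbb P(\hat S\cap J\neq\emptyset)\to0$, uniformly over all rules.*

*If $\nu$ has no atom in $[1,\infty)$ and $\nu'$ has exactly one, then $\Sigma$ has exactly $k$ eigenvalues there.*

The third says that matching moments hide a feature, even from tests with very small false positive rates.

**Theorem 4.4** *Let $G\in\mathbb R^{m\times s}$ and $\xi\in\mathbb R^m$ be standard Gaussian, and let $V\sim\mathcal W_m(N)$, all independent. Let $\Lambda$ be diagonal with $0\preceq\Lambda\preceq\kappa I$, let $\beta>0$, and let $0<\eta<1$. For a unit vector $v$, write $\mathbb E_v$ for expectation when*
$$y=\sqrt{1-\eta^2}\,Gv+\eta\xi,\qquad W=G\Lambda G^T+\beta V.$$
*Suppose the unit vectors $v,v'$ have disjoint supports and $v^T\Lambda^lv=v'^T\Lambda^lv'$ for $0\le l\le d$. If $2\le q\le m\le N/C$, then every measurable $\varphi(y,W)\in[0,1]$ satisfies*
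$$(\mathbb E_{v'}\varphi)^{1/q}\le(\mathbb E_v\varphi)^{1/q}+C\sqrt{\frac mq}\Big(\frac m{\beta^2N}\Big)^{(d+1)/2}.$$
*The constant depends only on $d,\kappa,\eta$.*

The fourth is an integration by parts formula. On symmetric $m\times m$ matrices, let $\partial_{ab}$ be the derivative in the direction $\Delta_{ab}=e_ae_b^T+e_be_a^T$. For a function $\Phi$ with values in $\mathbb R^m$, define
$$(\mathcal D\Phi)_b=\sum_a\partial_{ab}\Phi_a.$$

**Theorem 4.5** *Fix $l\ge1$ and let $V\sim\mathcal W_m(N)$ with $N\ge Cm$. There is a matrix function $B_l$ such that*
$$\mathbb E\langle\mathcal D^l\Phi(V),w\rangle=\mathbb E\langle\Phi(V),B_l(V)w\rangle$$
*for every fixed $w$ and every smooth $\Phi$ that is bounded together with its derivatives. For $1\le q\le m$,*
$$(\mathbb E\|B_l(V)\|^q)^{1/q}\le C(m/N)^{l/2}.$$

We now deduce Theorem 4.1. For the best polynomial $p$, we have $|\operatorname{val}_f(S)-\operatorname{val}_p(S)|\le kE_d(f)$ for every $S$. On the event of Theorem 4.2, the regret is at most $2kE_d(f)+2C\epsilon_d$. Off that event it is at most $k\max f$. Under (1), $m\gg m_d$ implies $\epsilon_d\to0$, which proves (i).

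For (ii), we may assume $E_d(f)>0$. Apply Theorem 4.3 to the measures of Theorem 2.1. Regret is nonnegative, so every rule has average regret at least
$$2k(1-\eta^2)E_d(f)-k\max_{[0,\eta]}f-o(1).$$
Let $R\to\infty$ and then $\eta\to0$. ∎

#### 4.1.1 Proof of Theorem 4.2

Let $Z_i$ be the block of $Z$ corresponding to $X_i$, and put $H_i=Z_i^TZ_i/h$. Then
$$\hat\Sigma_0\cdots\hat\Sigma_l=A^TK_lA,\qquad K_l=H_0\Gamma H_1\cdots\Gamma H_l.$$
Take $t=(k+1)\log n\le h$. For fixed $w$, the bounds (2) give, with probability at least $1-4e^{-t}$,
$$\|\Gamma H_iw\|\le\frac{\|Z_i\Gamma\|\,\|Z_iw\|}h\le C(1+R/m)^{1/2}\|w\|.\tag{5}$$

Fix unit vectors $u,v$. Set $w_l=v$ and $w_{i-1}=\Gamma H_iw_i$. Telescoping gives
$$u^T(K_l-\Gamma^l)v=\sum_{i=0}^l(\Gamma^iu)^T(H_i-I)w_i.$$
The vector $w_i$ is independent of $H_i$. We may therefore apply (5) successively to bound the $\|w_i\|$, and apply (2) to each summand. This yields
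$$|u^T(K_l-\Gamma^l)v|\le C\epsilon_l\tag{6}$$
with probability at least $1-Ce^{-t}$.

For each $S$, factor the selected columns of $A$ as $QB$, where $Q$ has orthonormal columns and $B$ has full row rank. Apply (6) to all pairs of columns of $Q$, all $l\le d$ and all $S$. The total failure probability is at most $Cn^ke^{-t}=C/n$.

On the remaining event, $\|Q^TH_0Q-I\|\le C\epsilon_0\le1/2$. Hence
$$B(B^TQ^TH_0QB)^+B^T=(Q^TH_0Q)^{-1},$$
and so
$$\operatorname{score}(S)=\operatorname{tr}\Big[(Q^TH_0Q)^{-1}\sum_lp_lQ^TK_lQ\Big].$$
The first factor is $I+O(\epsilon_0)$ and has norm at most $2$. The second is $Q^Tp(\Gamma)Q+O(\epsilon_d)$. The trace is therefore $\operatorname{val}_p(S)+O(\epsilon_d)$. ∎

#### 4.1.2 Proof of Theorem 4.3

A rule may ignore observations, so we may assume $m\ge\log R$. Use the construction of Section 3.1 with $k$ groups of $M=\lfloor\sqrt R\rfloor$ visible features. The coordinates of $\mathbb R^s$ are assigned as follows.

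- Group $i$ owns one coordinate for each atom of $\nu'$. Let $v_i'$ be the unit vector whose entries there are the square roots of the masses.
- Visible feature $j$ owns one coordinate for each atom of $\nu$. Define $v_j$ in the same way.
- Visible feature $j$ also owns one extra coordinate, with basis vector $e_j$.

The entry of $\Lambda$ is the location of the atom in the first two cases, and zero in the third. In each group choose $J_i$ independently and uniformly, and set
$$y_j=\begin{cases}\sqrt{1-\eta^2}\,v_i'+\eta e_j&\text{if }j=J_i,\\ \sqrt{1-\eta^2}\,v_j+\eta e_j&\text{otherwise.}\end{cases}$$
These vectors are orthonormal, and $s=O(\sqrt R)$. Let $J=\{J_1,\dots,J_k\}$, and call the other visible features decoys. Choose $\tau\le1/R$ so small that the total variation distance in Theorem 3.1(c) is at most $1/R$ for every $J$.

The nonzero eigenvalues of $\Sigma$ are atoms of $\nu$ or $\nu'$, or equal $\tau$ or $\beta$. So $\Sigma\in\mathcal C(\Omega)$, and the final claim of the theorem holds. Property 1 follows because the $y_j$ are orthonormal and $f\ge0=f(0)$.

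On the event of Theorem 3.1(a), uniformly in $S$,
$$\operatorname{val}_f(S)=\sum_{j\in S}\frac{a_j^Tf(\Gamma)a_j}{\|a_j\|^2}+o(1).$$
A decoy contributes $(1-\eta^2)\int f\,d\nu+o(1)$, and a diffuse feature contributes $f(\beta)+o(1)$. Since $\beta\le\eta$, Property 2 follows.

It remains to prove Property 3. By Theorem 3.1(b), any rule can be simulated from $(Y,W_\tau)$ without knowing $J$. At a cost of $1/R$ in probability, we may give it $(Y,W_0)$ instead. Let $\varphi_j(Y,W_0)$ be the conditional probability that it selects $j$.

Fix a group $i$, and condition on the choices in the other groups. Let $\mathbb E_j$ denote expectation when $J_i=j$. Let $\mathbb E_0$ denote expectation when every feature of group $i$ is a decoy, with $\Lambda$ unchanged. Since $\sum_j\varphi_j\le k$, all but $k\sqrt M$ indices of the group satisfy $\mathbb E_0\varphi_j\le M^{-1/2}$.

Take such an index $j$. No other visible feature uses the coordinates of $v_j$, $v_i'$ or $e_j$. The remaining columns of $G$ are independent of these columns and enter the two experiments in the same way. Averaging $\varphi_j$ over them gives a function of the pair $(y,W)$ in Theorem 4.4, with $v=v_j$, $v'=v_i'$ and $\xi=Ge_j$.

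Take $q=\log M$. Since $\beta^2N\ge\eta^2R/2$, that theorem gives
$$(\mathbb E_j\varphi_j)^{1/q}\le e^{-1/2}+C\Big(\frac{m^{d+2}}{R^{d+1}\log R}\Big)^{1/2}=e^{-1/2}+o(1).$$
Consequently,
$$\mathbb P(J_i\in\hat S)\le\frac1R+\frac k{\sqrt M}+\big(e^{-1/2}+o(1)\big)^{\log M}\to0.$$
Summing over the $k$ groups completes the proof. ∎

#### 4.1.3 Proof of Theorem 4.4

By approximation in $L^1$ of the sum of the two laws, we may assume that $\varphi$ is smooth with compact support. For $0\le\theta\le\pi/2$, put
$$v_\theta=v\cos\theta+v'\sin\theta,\qquad u_\theta=-v\sin\theta+v'\cos\theta.$$
The supports of $v$ and $v'$ are disjoint, so these are unit vectors, and
$$\langle\Lambda^lu_\theta,v_\theta\rangle=\sin\theta\cos\theta\,(v'^T\Lambda^lv'-v^T\Lambda^lv)=0\qquad(0\le l\le d).\tag{7}$$
Let $g(\theta)=\mathbb E_{v_\theta}\varphi$ and $\alpha=\sqrt{1-\eta^2}$. Then
$$g'(\theta)=\alpha\,\mathbb E\langle\nabla_y\varphi,Gu_\theta\rangle.$$

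Let $\Phi(y,W)\in\mathbb R^m$ be smooth with compact support, and let $u\in\mathbb R^s$. Moving row $a$ of $G$ in the direction $u$ changes $y$ at the rate $\alpha\langle u,v_\theta\rangle e_a$. It changes $W$ at the rate $\sum_b(G\Lambda u)_b\Delta_{ab}$. Gaussian integration by parts therefore gives
$$\mathbb E\langle\Phi,Gu\rangle=\alpha\langle u,v_\theta\rangle\,\mathbb E\operatorname{div}_y\Phi+\mathbb E\langle\mathcal D\Phi,G\Lambda u\rangle,\tag{8}$$
where $\mathcal D$ acts on $W$.

Apply (8) successively with $u=u_\theta,\Lambda u_\theta,\dots,\Lambda^du_\theta$. By (7), the first term vanishes every time. Hence
$$g'(\theta)=\alpha\,\mathbb E\langle\mathcal D^{d+1}\nabla_y\varphi,w\rangle,\qquad w=G\Lambda^{d+1}u_\theta.$$

Now condition on $G$. Remove $\mathcal D^{d+1}$ by Theorem 4.5, noting that a derivative in $W$ is $\beta^{-1}$ times a derivative in $V$. Then remove $\nabla_y$ by Gaussian integration by parts in $\xi$. We obtain
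$$g'(\theta)=\frac{\alpha}{\eta\beta^{d+1}}\,\mathbb E\big[\varphi\,\langle\xi,B_{d+1}(V)w\rangle\big].$$

The variables $\xi,V,w$ are independent, and $w$ is centered Gaussian with covariance at most $\kappa^{2d+2}I$. Since $q\le m$, the inner product has $L^q$ norm at most $C\sqrt q\,\sqrt m\,(m/N)^{(d+1)/2}$. Hölder's inequality and $0\le\varphi\le1$ give
$$|g'(\theta)|\le C\,g(\theta)^{1-1/q}\sqrt{qm}\Big(\frac m{\beta^2N}\Big)^{(d+1)/2}.$$
For $\varepsilon>0$, this bounds the derivative of $(g+\varepsilon)^{1/q}$ by $C\sqrt{m/q}\,\big(m/(\beta^2N)\big)^{(d+1)/2}$. Integrate over $[0,\pi/2]$ and let $\varepsilon\to0$. ∎

#### 4.1.4 Proof of Theorem 4.5

Let $\omega$ be the Wishart density, and put $\Psi=N'V^{-1}-I$. Direct differentiation gives
$$\partial_{ab}\log\omega=\Psi_{ab},\qquad \partial_{ab}\Psi=-\frac1{N'}(I+\Psi)\Delta_{ab}(I+\Psi).$$
For a matrix function $B$, write $(\operatorname{div}B)_{ac}=\sum_b\partial_{ab}B_{bc}$. Define
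$$B_0=I,\qquad B_{i+1}=-\Psi B_i-\operatorname{div}B_i.\tag{9}$$

We first bound these matrices. For symmetric $P$ and $Q$,
$$\sum_b(P\Delta_{ab}Q)_{bc}=\big(PQ+(\operatorname{tr}P)Q\big)_{ac}.$$
Let $\overline{\operatorname{tr}}=m^{-1}\operatorname{tr}$ and $\delta=\sqrt{m/N'}\le1$. For $j\ge1$ it follows that
$$\operatorname{div}\Psi^j=-\delta^2\sum_{i=0}^{j-1}\Big[\frac1m\Psi^{j-1}(I+\Psi)^2+\overline{\operatorname{tr}}\big(\Psi^i(I+\Psi)\big)\,(I+\Psi)\Psi^{j-1-i}\Big],$$
$$\partial_{ab}\,\overline{\operatorname{tr}}\,\Psi^j=-\frac{2j\delta^2}{m^2}\big(\Psi^{j-1}(I+\Psi)^2\big)_{ab}.$$

Call $\delta^r\Psi^{j_0}\prod_{t\ge1}\overline{\operatorname{tr}}\,\Psi^{j_t}$ a monomial of order $r+\sum_{t\ge0}j_t$. Multiplication by $\Psi$ raises the order by one. By the two formulas above and the product rule, $\operatorname{div}$ supplies a factor $\delta^2$ and changes the total degree in $\Psi$ by $-1$, $0$ or $1$.

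Each step of (9) thus raises the order by at least one and at most three. So $B_l$ is a sum of at most $C$ monomials, with coefficients bounded by $C$ and orders between $l$ and $3l$. Therefore
$$\|B_l\|\le C(z^l+z^{3l}),\qquad z=\delta+\|\Psi\|.\tag{10}$$

Write $\Psi=V^{-1}(N'I-V)$. Since $N\ge Cm$, the singular value bound of Section 2.6 shows that $\|N'I-V\|$ has $L^{6lm}$ norm at most $C\sqrt{Nm}$. By (3), $\|V^{-1}\|$ has $L^{6lm}$ norm at most $C/N$. The Cauchy–Schwarz inequality bounds the $L^{3lm}$ norm of $z$ by $C\delta$. Together with (10), this proves the moment bound.

Finally, for $i\le l$, each entry of $\omega B_i$ is a polynomial in $V$ times $\det(V)^{N'/2-i}e^{-\operatorname{tr}V/2}$. For $N\ge Cm$, its extension by zero outside the positive definite cone is $C^1$ and decays rapidly. Integration by parts therefore has no boundary term, and (9) gives
$$\mathbb E\langle\mathcal D\Phi,B_iw\rangle=\mathbb E\langle\Phi,B_{i+1}w\rangle.$$
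Applying this $l$ times proves the identity. ∎

## 5 Worked Example

The values here come from Corollary 4.1.1; no simulations were run. Let the $k$ leading eigenvalues equal $1$ and the rest be at most $1/2$. Take $m=\lfloor R^\alpha\rfloor$ observations.

| Range of $\alpha$ | Degree $d$ | Limit of $\operatorname{Reg}_\chi(\mathcal C_k)/k$ |
|---|---|---|
| $(0,1/2]$ | 0 | $1$ |
| $(1/2,2/3]$ | 1 | $1/2$ |
| $(2/3,3/4]$ | 2 | $1/9$ |
| $(3/4,4/5]$ | 3 | $1/50$ |
| $(4/5,5/6]$ | 4 | $1/289$ |

Within a row, polynomially more observations leave the limit unchanged. By Theorem 3.2, the corresponding worst-case value for the Subspace algorithm is $1$ in every row.

For a sense of scale, consider $n$ features of unit variance with $k$ eigenvalues of order $n^a$, where $0<a<1/2$, and all other eigenvalues bounded. After dividing $\Sigma$ by $\lambda_k$, the parameter $R$ has order $n^{1-2a}$. If some $k$ features asymptotically span the principal subspace, Corollary 4.1.3 finds such a set from $m\gg n^{1/2-a}\sqrt{\log n}$ observations.

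## 6 Discussion

Selecting features near the principal subspace can take far fewer observations than the route through sample principal components. The staircase has a simple explanation. Each feature distributes its variance over the eigenvalues of $\Sigma$. Once $m\gg m_d$, the first $d$ moments of this distribution can be estimated for all features at once. While $m\ll m_{d+1}$, a good feature can still hide among decoys that share those moments.

The report [1] also asks how selected features should be interpreted statistically. Theorem 4.2 gives one answer. If $p$ is the best approximation to $\chi$ and $m\gg m_d$, then $k-\operatorname{score}(\hat S)$ estimates their squared population distance from the principal subspace to within $kE_d(\chi)+o_P(1)$. The bound is uniform over subsets, so it remains valid after selection.

Several questions remain open. Our results keep $k$ fixed, and the algorithm searches all $k$-subsets. The optimal polynomial uses the location of the spectral gap, although Corollary 4.1.3(a) does not. When exactly $k>1$ components lie above the cutoff and their variances may differ, Corollary 4.1.1 bounds the regret on both sides but does not identify its limit. We have also not determined the regret inside the windows $m\asymp m_d$.

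## References

[1] L. Lewis, K. Lin and A. Aucoin. "Project Report: A New Unsupervised Feature Selection Algorithm." December 2021.

[2] K. Ye and L.-H. Lim. "Schubert varieties and distances between subspaces of different dimensions." SIAM Journal on Matrix Analysis and Applications 37 (2016).

[3] J. Cadima and I. T. Jolliffe. "Variable selection and the interpretation of principal subspaces." Journal of Agricultural, Biological, and Environmental Statistics 6 (2001).

[4] P. Drineas, M. W. Mahoney and S. Muthukrishnan. "Relative-error CUR matrix decompositions." SIAM Journal on Matrix Analysis and Applications 30 (2008).

[5] V. Guruswami and A. K. Sinop. "Optimal column-based low-rank matrix reconstruction." arXiv:1104.1732.

[6] B. Ordozgoiti, A. Matakos and A. Gionis. "Generalized leverage scores: geometric interpretation and applications." arXiv:2206.08054.

[7] A. Sood and T. Hastie. "A statistical view of column subset selection." arXiv:2307.12892.

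[8] D. Paul. "Asymptotics of sample eigenstructure for a large dimensional spiked covariance model." Statistica Sinica 17 (2007).

[9] I. M. Johnstone and A. Y. Lu. "On consistency and sparsity for principal components analysis in high dimensions." Journal of the American Statistical Association 104 (2009).

[10] V. Koltchinskii, M. Löffler and R. Nickl. "Efficient estimation of linear functionals of principal components." Annals of Statistics 48 (2020).

[11] X. Mestre. "Improved estimation of eigenvalues and eigenvectors of covariance matrices using their sample estimates." IEEE Transactions on Information Theory 54 (2008).

[12] W. Kong and G. Valiant. "Spectrum estimation from samples." Annals of Statistics 45 (2017).

[13] W. Kong and G. Valiant. "Estimating learnability in the sublinear data regime." NeurIPS, 2018.

[14] O. Lepski, A. Nemirovski and V. Spokoiny. "On estimation of the $L_r$ norm of a regression function." Probability Theory and Related Fields 113 (1999).

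[15] T. T. Cai and M. G. Low. "Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional." Annals of Statistics 39 (2011).

[16] L. R. Haff. "An identity for the Wishart distribution with applications." Journal of Multivariate Analysis 9 (1979).

[17] E. W. Cheney. Introduction to Approximation Theory. McGraw-Hill, 1966.

[18] R. Vershynin. High-Dimensional Probability. Cambridge University Press, 2018.

[19] C. Liaw, A. Mehrabian, Y. Plan and R. Vershynin. "A simple tool for bounding the deviation of random matrices on geometric sets." Geometric Aspects of Functional Analysis, Springer, 2017.

[20] N. Halko, P.-G. Martinsson and J. A. Tropp. "Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions." SIAM Review 53 (2011).
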